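# Ledgerflow: A Near-Optimal Error Floor for Federated Learning with Both Stragglers and Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sageflow defends federated learning (FL) against stragglers and adversaries by scoring models with a public loss at the server. Its convergence bound has an error floor that contains two trajectory-dependent terms and stays positive even when the public loss is exact. We determine how small the floor can be when the server sees only public loss values of accuracy $\epsilon$. Our method, Ledgerflow, records the unverified contributions of each device and spends loss evaluations on the directions in which they accumulate. Suppose the benign objective is $\mu$-strongly convex and $L$-smooth, the heterogeneity is $\rho$, and the adversaries hold any fraction $r<1$ of the weight. For small $\epsilon$, the floor is at most of order
$$\Big(\frac{r}{1-r}\cdot\frac{L\rho\,\epsilon^2}{\mu^2}\Big)^{1/3},$$
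regardless of the model dimension, the number of devices and the delays. For small $\epsilon$ and many devices, this is optimal in all five parameters, up to a logarithmic factor, among protocols that make polynomially many queries.

## 1 Introduction

An FL server must train a model with devices that it does not control. Some devices answer late, and others answer falsely. The two problems are linked by data heterogeneity. Dropping a slow device biases the objective, and an adversary can pose as a benign device with unusual data.

Park, Han, Choi and Moon [1] proposed Sageflow for this setting. It groups models by staleness and weights them by their loss on public data. For a $\mu$-strongly convex, $L$-smooth objective and a learning rate $\eta<1/L$, their Theorem 1 gives linear convergence to the floor
$$\frac{\rho_1+2\mu G_{max}+2\mu\Omega_{max}}{2\eta\mu^2}.\tag{1}$$
Here $\rho_1$ bounds the mean squared deviation of local gradients from the global gradient. The terms $G_{max}$ and $\Omega_{max}$ measure the effects of stale and poisoned models along the realized trajectory, and the theorem does not bound them.

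With $\kappa=L/\mu$, the first term of (1) alone exceeds $\kappa\rho_1/(2\mu)$, however accurate the public loss is. This leaves open how much protection loss evaluations can provide.

**Main contributions.** We answer this question when the public loss is within $\epsilon$ of the objective and is accessed only through its values. Its error need not be smooth, random or hidden from the adversaries.

- We propose **Ledgerflow**, which needs no benign majority, no knowledge of the delays and no gradient computation at the server.
- We prove an **explicit convergence bound** (Theorem 1). Delays affect only the transient terms. Apart from the bias caused by data that is never reported, the floor vanishes as $\epsilon^{2/3}$, uniformly in the dimension and the number of devices.
- We prove a **matching lower bound** (Theorem 2), which includes the dependence on the condition number and the attack ratio.

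**Related works.** Without server data, a benign majority is needed, and a constant attack ratio forces a floor of order $\rho/\mu$ [2, 3]. Recent sharp and accelerated analyses retain this floor [4, 5]. The asynchronous methods of [6, 7] assume identically distributed data and a benign majority of updates or devices.

Server data removes the majority requirement, as in Zeno++ [8]. The closest loss-based result is Bant [9], which also covers nonconvex objectives. Its bounds on the squared gradient norm keep a term $3\rho$ even for a perfect server loss. Our bound has no such term when the objective is the benign average.

Liu et al. [10] use trusted gradients in a principal subspace and device averages in its complement, and we borrow this split. They assume identically distributed data and a secret server dataset. We use only loss values that the adversaries know, and we must choose the subspace before seeing the current reports.

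Optimization from erroneous function values alone is studied in [11, 12, 13], where the tolerable error shrinks with the dimension. Our lower bound builds on the idea of hiding the minimizer in a cone [12]. It must also make exact device gradients uninformative.

Several of our tools are known. Per-device gradient sums appear in [14]. Our ledger bound is a Blackwell-type argument [15], related to online PCA [16]. Spherical smoothing and its variance analysis come from [17, 18]. Finite differences along guided or random orthogonal directions appear in [19, 20], and adaptation to delays by doubling appears in [21]. To our knowledge, the ledger construction and the floor in Theorems 1 and 2 are new.

## 2 Proposed Ledgerflow for Federated Learning

The objective is that of [1]:
$$F(\mathbf w)=\sum_{k=1}^N\pi_kF_k(\mathbf w),\qquad \mathbf w\in\mathbb R^d,$$
where $\pi_k>0$ is the data share of device $k$ and $\sum_k\pi_k=1$. Let $\mathbf w^*$ be the minimizer and let $f=F-F(\mathbf w^*)$.

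In each round the server contacts at most $K$ devices, and it can evaluate a public loss $F_{pub}$. A fixed, unknown set of devices is adversarial. These devices know all losses and all random outcomes so far. They may send anything at any time, but cannot impersonate other devices.

The server knows a bound $\Delta_0\ge f(\mathbf w_0)$, a tolerated attack ratio $r\in(0,1)$, and the constants $\mu,L,\rho,\sigma,\epsilon$ of Section 3. We write $\omega=r/(1-r)$.

### 2.1 Deadline Lanes against Stragglers

A *sweep* consists of $D=\lceil N/K\rceil$ consecutive rounds in which every device is contacted once. Sweeps are numbered $1,2,\dots$.

The server runs copies of one procedure, called *lanes*. Lane $j\ge0$ sends its $i$-th time-stamped request during sweep $2^j(2i-1)$. It groups the replies bearing that stamp, one per device, and closes the group just before its next sweep. A missing reply is recorded as zero.

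Fast lanes make early progress with the fast devices, while slow lanes also use the stragglers. All lanes submit candidate models. The global model $\mathbf w_t$ is the one with the smallest public loss among $\mathbf w_0$ and the candidates submitted by round $t$.

### 2.2 Ledger-Guided Loss Evaluation against Adversaries

A lane works in *trials*. A trial starts from the current global model $\mathbf x_1$ and a guess $\Delta$ for its error. With $a=1/100$, $M=\rho+L\Delta$ and $\Theta=42M/(a^2\mu\Delta)$, its parameters are
$$R=\sqrt{2\Delta/\mu},\qquad h=\sqrt{a\Delta/L},\qquad \eta=\frac{a\Delta}{21M},$$
$$p=\min\{N,\lfloor\omega\Theta\rfloor\},\qquad n=\lceil(1+\omega)\Theta\rceil,\qquad E=1+\Big\lfloor\frac{\sigma^2}{a\sqrt{M\mu\Delta}}\Big\rfloor .$$
The trial keeps a *ledger* $S_i\in\mathbb R^{d\times N}$, with $S_1=0$. Each iteration $i=1,\dots,n$ has four steps.

**1) Choosing the subspace.** Let $V_i$ be spanned by $\mathbf x_i-\mathbf x_1$ and the top $p$ left singular vectors of $S_i$, omitting those with singular value zero. Let $P_i$ be the orthogonal projection onto $V_i$.

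**2) Collecting reports.** Draw $\boldsymbol\xi_i$ uniformly from the unit ball of $V_i$ and send $\mathbf y_i=\mathbf x_i+h\boldsymbol\xi_i$. A benign device returns the average of $E$ independent stochastic gradients at $\mathbf y_i$. The server clips each reply to norm at most
$$C_i=\sqrt{2L\,[F_{pub}(\mathbf y_i)-F_{pub}(\mathbf x_1)+2\Delta]_+}+2\sqrt M.\tag{2}$$
Call the clipped replies $\mathbf g_{i,k}$, and let $A_i$ be the matrix with columns $\sqrt{\pi_k}\,\mathbf g_{i,k}$.

**3) Measuring inside the subspace.** Draw a uniformly random orthonormal basis $(\mathbf u_j)$ of $V_i$ and set
$$\hat{\mathbf g}_i=\sum_j\frac{F_{pub}(\mathbf x_i+h\mathbf u_j)-F_{pub}(\mathbf x_i-h\mathbf u_j)}{2h}\,\mathbf u_j.$$

**4) Updating.** With $\Pi$ the projection onto the ball of radius $R$ around $\mathbf x_1$, set
$$\mathbf v_i=\hat{\mathbf g}_i+(I-P_i)\sum_k\pi_k\mathbf g_{i,k},\qquad \mathbf x_{i+1}=\Pi(\mathbf x_i-\eta\mathbf v_i),\qquad S_{i+1}=S_i+(I-P_i)A_i.$$

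The ledger stores the parts of the reports that were accepted without verification. A coalition that keeps pushing in one direction creates a large singular value. That direction then enters $V_i$, where the public loss replaces the reports.

### 2.3 Ledgerflow

Define
$$Z=\min\Big\{\Big(\frac{\omega\kappa\rho\,\epsilon^2}{\mu}\Big)^{1/3}+\epsilon\sqrt{\kappa+\omega\kappa^2},\ \ \epsilon\sqrt{\kappa N}\Big\},\qquad J=\max\Big\{1,\Big\lceil\log_2\frac{\Delta_0}{Z}\Big\rceil\Big\}.\tag{3}$$

---
**Algorithm 1** Ledgerflow

**Process at the server, in each lane.** For stages $s=0,\dots,J-1$, repeat the following $2J$ times:

1. Set $\mathbf x_1$ to the current global model and set $\Delta=\Delta^{(s)}:=2^{1-s}\Delta_0$.
2. Run the $n$ iterations of Section 2.2.
3. Submit the candidate $\bar{\mathbf x}=\frac1n\sum_{i=1}^n\mathbf x_i$.

**Process at a benign device.** Return the requested minibatch gradient with its time stamp.

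---

An iteration uses at most $2p+3\le 2N+3$ loss evaluations. This is a constant number per contacted device, as in Sageflow.

## 3 Convergence Analysis

**Assumption 1** *$F$ is $\mu$-strongly convex and $L$-smooth.*

**Assumption 2** *For all $k$ and $\mathbf w$, $\|\nabla F_k(\mathbf w)-\nabla F(\mathbf w)\|^2\le\rho$. Benign devices draw fresh, unbiased stochastic gradients with variance at most $\sigma^2$.*

**Assumption 3** *For some $\epsilon>0$ and all $\mathbf w$, $|F_{pub}(\mathbf w)-F(\mathbf w)|\le\epsilon$.*

Assumption 1 is that of [1]. Their second assumption, imposed at every point, gives ours with $\rho=\sigma^2=\rho_1$. Assumption 3 is additional, and takes the place of the uncontrolled quantity $\Omega_{max}$.

**Definition 1** *A fixed set $H$ of benign devices is admissible if $\pi(H):=\sum_{k\in H}\pi_k\ge1-r$ and its members answer every request within some deterministic number $\tau_H$ of rounds. Its bias is*
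$$b_H=\sup_{\mathbf w}\Big\|\sum_{k\in H}\frac{\pi_k}{\pi(H)}\nabla F_k(\mathbf w)-\nabla F(\mathbf w)\Big\|.$$

Since $\sum_k\pi_k(\nabla F_k-\nabla F)=0$, we always have $b_H\le\sqrt\rho\,\min\{1,\omega\}$. The usual objective in Byzantine learning is the benign average [2, 3, 4]. It corresponds to assigning the nominal loss $F$ to each adversary. In that case $b_H=0$ when $H$ is the set of all benign devices.

Below, $c_1,c_2,\dots$ are positive absolute constants. The proofs are in Sections A and B of the Supplementary Material.

**Theorem 1** *Under Assumptions 1–3, for every attack, every admissible $H$ and every $T\ge1$, Ledgerflow satisfies*
$$\mathbb E[F(\mathbf w_T)-F(\mathbf w^*)]\le c_1\Big[\Delta_0e^{-c_2T_H/\kappa}+\frac{\rho}{\mu T_H}+Z+\frac{b_H^2}{\mu}\Big],\qquad T_H=\frac{(1-r)\,T}{J(\tau_H+D)}.\tag{4}$$

The server does not know $H$, so (4) holds for the best trade-off between delay and bias at each time $T$. Devices outside $H$ may be arbitrarily slow.

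For the benign-average objective the floor is $O(Z)$, which tends to zero with $\epsilon$ for every $r<1$ and every $\rho$. The floors of [1–5, 9] do not. If the objective includes the adversaries' data, the floor as $\epsilon\to0$ is $O(\min\{1,\omega^2\}\rho/\mu)$. This improves the first term of (1) by a factor of order $\kappa\max\{1,\omega^{-2}\}$.

The exponent $2/3$ balances two errors. Measuring $p$ directions with the public loss costs $\epsilon\sqrt{\kappa p}$, while trusting the devices in all other directions costs $\omega\rho/(\mu p)$.

A change of algorithm is needed for such a floor. Let $F_k=F_{pub}=1+w^2/2$ and $w_0=0$, with full participation and no delays. Suppose adversaries of weight $r$ always send the model $1$ and pass the entropy filter. Sageflow with loss exponent $\delta$ gives them weight at least $r(2/3)^\delta$, and the benign models stay nonnegative. Its iterates therefore stay bounded away from $w^*=0$ for every fixed $\delta$.

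One may also run both methods and keep the model with the smaller public loss. This attains the better of the two guarantees, up to an additive $2\epsilon$.

We next show that the floor in (4) is essentially the best possible. A *$Q$-query protocol* is a randomized protocol in which the server accesses $F_{pub}$ through its values and each device accesses its own loss through values and gradients. The participants who follow it query at most $Q$ points in total, whatever the answers. Computation and communication are unrestricted.

**Theorem 2** *Let $\kappa\ge5$, $\ell=\ln(8Q+8)$, $\nu=r(1-r)$ and $0\le b\le\sqrt\rho\min\{1,\omega\}$. Suppose that*
$$N\ge\frac{36\kappa\ell^2}{\nu^2},\qquad 0<\epsilon\le\frac{\nu^3\omega\rho}{216\,\mu\kappa^2\ell^{5/2}}.\tag{5}$$
*For every $Q$-query protocol there is an $N$-device instance, in some dimension, that satisfies Assumptions 1–3 with $\sigma=0$, has an admissible $H$ with $\tau_H=0$ and $b_H\le b$, and on which the output $\hat{\mathbf w}$ obeys*
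$$\mathbb E[F(\hat{\mathbf w})-F(\mathbf w^*)]\ge c_3\Big(\frac{Z}{\sqrt\ell}+\frac{b^2}{\mu}\Big).$$

On such instances Ledgerflow reaches its floor with a number of queries polynomial in $N$, $\kappa$, $J$, $1/(1-r)$ and $\rho/(\mu Z)$. Hence, in the range (5), the optimal floor for polynomial-query protocols is $Z+b^2/\mu$ up to a logarithmic factor. Some limit on queries is necessary: when $b_H=0$, training on every subset of devices and comparing public losses approaches error at most $2\epsilon$.

## 4 Conclusion

Public loss values of accuracy $\epsilon$ reduce the heterogeneity floor of robust FL to order $(\omega L\rho\epsilon^2/\mu^2)^{1/3}$ for small $\epsilon$. This holds with stragglers and an adversarial majority, and it is nearly optimal.

The lower bound concerns value access to a worst-case public loss. A server that can minimize $F_{pub}$ directly, for example because it is convex, attains $2\epsilon$ on its own. The hard instances also use nonconvex local losses, which the assumptions of [1] permit.

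Ledgerflow needs fixed device identities, a $d\times N$ ledger per lane, and growing minibatches when $\sigma>0$. We have not optimized its constants or tested it experimentally. The optimal number of rounds, and the optimal floor outside (5), remain open.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Additional Notations for Proof

Fix an admissible $H$. Define $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^N$ by $\alpha_k=\sqrt{\pi_k}$ and $\beta_k=\sqrt{\pi_k}\,1\{k\in H\}/\pi(H)$. Then $A_i\boldsymbol\alpha$ is the weighted average of all clipped reports, and $A_i\boldsymbol\beta$ is their weighted average over $H$. Moreover,
$$\|\boldsymbol\beta-\boldsymbol\alpha\|^2=1/\pi(H)-1\le\omega.\tag{6}$$
Let $\mathbb E_i$ denote expectation conditional on everything before the random draws of iteration $i$. We repeatedly use $\|\nabla F\|^2\le2Lf$.

### A.2 Key Lemmas and Proofs

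The first lemma is deterministic. In particular, $A_i$ may depend on $P_i$.

**Lemma 1** *Let $\lambda=(p+1)^{-1/2}\sum_{i=1}^nC_i$ if $p<N$, and $\lambda=0$ if $p=N$. Then*
$$\|S_{n+1}\|_{op}\le\lambda+\Big(\sum_{i=1}^nC_i^2\Big)^{1/2}.$$

*Proof of Lemma 1.* Clipping gives $\|A_i\|_F\le C_i$, so $\|S_i\|_F\le\sum_{j=1}^nC_j$ for every $i$. Hence all singular values of $S_i$ beyond the first $p$ are at most $\lambda$.

Obtain $W_i$ from $S_i$ by capping its singular values at $\lambda$. This is the Frobenius projection of $S_i$ onto $\{W:\|W\|_{op}\le\lambda\}$. The columns of $S_i-W_i$ lie in $V_i$, while those of $(I-P_i)A_i$ are orthogonal to $V_i$. Therefore
$$\|S_{i+1}-W_{i+1}\|_F^2\le\|S_{i+1}-W_i\|_F^2=\|S_i-W_i\|_F^2+\|(I-P_i)A_i\|_F^2 .$$
Summing gives $\|S_{n+1}-W_{n+1}\|_F^2\le\sum_iC_i^2$. The triangle inequality completes the proof. ∎

**Lemma 2** *Let $\bar{\mathbf g}_i=\mathbb E_i\nabla F(\mathbf y_i)$ and $q=\dim V_i\le p+1$. Then*
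$$f(\mathbf x_i)\le\mathbb E_if(\mathbf y_i)\le\langle\bar{\mathbf g}_i,\mathbf x_i-\mathbf w^*\rangle+Lh^2,\tag{7}$$
$$\|\mathbb E_i\hat{\mathbf g}_i-P_i\bar{\mathbf g}_i\|\le\sqrt q\,\epsilon/h,\tag{8}$$
$$\mathbb E_i\|\hat{\mathbf g}_i\|^2\le16Lf(\mathbf x_i)+8L^2h^2+2q\epsilon^2/h^2.\tag{9}$$

*Proof of Lemma 2.* We drop the index $i$. The first inequality in (7) is Jensen's. Convexity gives
$$f(\mathbf y)\le\langle\nabla F(\mathbf y),\mathbf x-\mathbf w^*\rangle+h\langle\nabla F(\mathbf y),\boldsymbol\xi\rangle .$$
Since $\mathbb E\boldsymbol\xi=0$, the last term has mean $h\,\mathbb E\langle\nabla F(\mathbf y)-\nabla F(\mathbf x),\boldsymbol\xi\rangle\le Lh^2$. This proves (7).

The other claims are trivial for $q=0$. Otherwise, let $\psi(\mathbf u)=[F(\mathbf x+h\mathbf u)-F(\mathbf x-h\mathbf u)]/(2h)$. By Assumption 3 and orthonormality, $\hat{\mathbf g}$ is within $\sqrt q\,\epsilon/h$ of $\sum_j\psi(\mathbf u_j)\mathbf u_j$. Each $\mathbf u_j$ is uniform on the unit sphere of $V$, so the divergence theorem gives
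$$\mathbb E\sum_j\psi(\mathbf u_j)\mathbf u_j=\frac qh\,\mathbb E[F(\mathbf x+h\mathbf u_1)\mathbf u_1]=P\bar{\mathbf g}.$$
This proves (8).

The function $\psi$ is odd and is $\Lambda$-Lipschitz on the unit ball, where $\Lambda=\|\nabla F(\mathbf x)\|+Lh$. For $q\ge2$, the Poincaré inequality on the sphere states that $\mathrm{Var}\,\psi\le\mathbb E\|\nabla\psi\|^2/(q-1)$. Thus $q\,\mathbb E\psi^2\le2\Lambda^2$. This also holds for $q=1$, because $\psi(0)=0$. It follows that $\mathbb E\|\hat{\mathbf g}\|^2\le4\Lambda^2+2q\epsilon^2/h^2$. Finally, $\Lambda^2\le4Lf(\mathbf x)+2L^2h^2$, which gives (9). ∎

**Lemma 3** *Consider a trial in a lane whose deadlines are met by all devices in $H$. Suppose $f(\mathbf x_1)\le\Delta$ and*
$$2\kappa(p+1)\epsilon^2\le a^3\Delta^2,\qquad 2b_H^2\le a^2\mu\Delta.\tag{10}$$
*Then, conditionally on the past, $f(\bar{\mathbf x})\le\Delta/4$ with probability at least $1/2$.*

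*Proof of Lemma 3.* Strong convexity gives $\|\mathbf x_1-\mathbf w^*\|\le R$, so $\|\mathbf x_i-\mathbf w^*\|\le2R$. Condition (10) implies
$$\epsilon\le\Delta/1000,\qquad \sqrt{p+1}\,\epsilon/h\le a\Delta/R,\qquad b_H\le a\Delta/R.\tag{11}$$
Let $X=\frac1{n\Delta}\sum_i\mathbb Ef(\mathbf y_i)$. This is finite because the $\mathbf y_i$ lie in a bounded set.

*Step 1: second moments.* The bracket in (2) lies between $f(\mathbf y_i)$ and $f(\mathbf y_i)+3\Delta$. Hence, for $k\in H$,
$$\|\nabla F_k(\mathbf y_i)\|\le C_i-\sqrt M,\qquad C_i^2\le4Lf(\mathbf y_i)+20M.\tag{12}$$
The two terms of $\mathbf v_i$ are orthogonal, so $\|\mathbf v_i\|^2\le\|\hat{\mathbf g}_i\|^2+C_i^2$. By (7), (9), (11) and (12), $\mathbb E_i\|\mathbf v_i\|^2\le20L\,\mathbb E_if(\mathbf y_i)+21M$. Since $L\Delta\le M$,
$$\frac1n\sum_i\mathbb E\|\mathbf v_i\|^2\le21M(1+X),\qquad\frac1n\sum_i\mathbb EC_i^2\le21M(1+X).\tag{13}$$

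*Step 2: bias.* Let $\mathbf e$ be the minibatch noise of a device in $H$. By (12), clipping moves its reply by at most $(\|\mathbf e\|-\sqrt M)_+\le\|\mathbf e\|^2/(4\sqrt M)$. The mean of this is at most $\sigma^2/(4E\sqrt M)\le a\Delta/R$. Adding the bias $b_H$ gives $\|\mathbb E_iA_i\boldsymbol\beta-\bar{\mathbf g}_i\|\le2a\Delta/R$.

Define
$$\tilde{\mathbf v}_i=\hat{\mathbf g}_i+(I-P_i)A_i\boldsymbol\beta=\mathbf v_i+(I-P_i)A_i(\boldsymbol\beta-\boldsymbol\alpha).$$
The projection $P_i$ is fixed before iteration $i$, so (8) and (11) give $\|\mathbb E_i\tilde{\mathbf v}_i-\bar{\mathbf g}_i\|\le3a\Delta/R$. By (7) and $Lh^2=a\Delta$,
$$X\Delta\le7a\Delta+\frac1n\,\mathbb E\sum_i\langle\tilde{\mathbf v}_i,\mathbf x_i-\mathbf w^*\rangle.\tag{14}$$

*Step 3: the applied updates.* Nonexpansiveness of $\Pi$ gives
$$2\eta\langle\mathbf v_i,\mathbf x_i-\mathbf w^*\rangle\le\|\mathbf x_i-\mathbf w^*\|^2-\|\mathbf x_{i+1}-\mathbf w^*\|^2+\eta^2\|\mathbf v_i\|^2 .$$
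Summing, and using (13) and $n\ge\Theta$, we obtain
$$\frac1n\,\mathbb E\sum_i\langle\mathbf v_i,\mathbf x_i-\mathbf w^*\rangle\le\frac{R^2}{2\eta n}+\frac{21\eta M}{2}(1+X)\le\frac{a\Delta}2+\frac{a\Delta}2(1+X).\tag{15}$$

*Step 4: the unverified contributions.* Since $\mathbf x_i-\mathbf x_1\in V_i$, we have $(I-P_i)(\mathbf x_i-\mathbf w^*)=(I-P_i)(\mathbf x_1-\mathbf w^*)$. By (6), on every sample path,
$$\sum_i\langle\tilde{\mathbf v}_i-\mathbf v_i,\mathbf x_i-\mathbf w^*\rangle=\langle S_{n+1}(\boldsymbol\beta-\boldsymbol\alpha),\mathbf x_1-\mathbf w^*\rangle\le R\sqrt\omega\,\|S_{n+1}\|_{op}.$$
Apply Lemma 1, Cauchy–Schwarz, (13) and the identity $21MR^2=a^2\Delta^2\Theta$:
$$\frac{R\sqrt\omega}{n}\,\mathbb E\|S_{n+1}\|_{op}\le a\Delta\sqrt{\omega\Theta(1+X)}\Big(\frac{1\{p<N\}}{\sqrt{p+1}}+\frac1{\sqrt n}\Big)\le2a\Delta(1+X).\tag{16}$$
The last step uses $n\ge\omega\Theta$, and $p+1\ge\omega\Theta$ when $p<N$.

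Combining (14)–(16) gives $X\le10a+\frac52aX$, so $X<1/8$. Convexity and (7) give $\mathbb Ef(\bar{\mathbf x})\le\Delta/8$. Markov's inequality finishes the proof. ∎

### A.3 Proof of Theorem 1

*Choice of lane.* Lane $j$ receives every reply whose delay is at most $(2^{j+1}-1)D$. Take the smallest $j$ for which this is at least $\tau_H$. Then $2^jD\le\tau_H+D$, so the lane completes its first $i$ iterations within $3i(\tau_H+D)$ rounds. We analyze only this lane.

*Valid stages.* We have both $p+1\le2N$ and
$$\kappa(p+1)\epsilon^2\le\frac{42}{a^2}\Big[(\kappa+\omega\kappa^2)\epsilon^2+\frac{\omega\kappa\rho\epsilon^2}{\mu\Delta}\Big].$$
By (3), condition (10) therefore holds whenever $\Delta\ge c_4(Z+b_H^2/\mu)$, for a large enough $c_4$. Call a stage *valid* if its guess satisfies this inequality. Let $s^*\le J$ be the largest integer such that all stages $s<s^*$ are valid and completed by round $T$. This number is deterministic.

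*Induction.* By Assumption 3, the error of the global model exceeds that of any earlier candidate, including $\mathbf w_0$, by at most $2\epsilon$.

Suppose some candidate has error at most $\Delta^{(s)}/2$ when a stage $s<s^*$ begins. This is true for $s=0$. Every trial of the stage then starts with $f(\mathbf x_1)\le\Delta^{(s)}/2+2\epsilon\le\Delta^{(s)}$. By Lemma 3, except with probability $2^{-2J}$, one of its trials submits a candidate with error at most $\Delta^{(s)}/4=\Delta^{(s+1)}/2$.

The total failure probability is at most $J2^{-2J}\le2^{-J}$, and $f(\mathbf w_T)\le\Delta_0+2\epsilon$ always. Since $2^{-J}\Delta_0\le Z$ and $\epsilon\le Z$,
$$\mathbb Ef(\mathbf w_T)\le\Delta^{(s^*)}/2+3Z .$$

*Conclusion.* If $s^*=J$, then $\Delta^{(s^*)}\le2Z$. If stage $s^*$ is not valid, then $\Delta^{(s^*)}<c_4(Z+b_H^2/\mu)$.

Otherwise, stage $s^*$ is unfinished at round $T$. Stage $s$ has $O\big(\frac{J}{1-r}(\kappa+\frac{\rho}{\mu\Delta^{(s)}})\big)$ iterations. Summing over $s\le s^*$ gives
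$$T_H\le c_5\Big(\kappa(s^*+1)+\frac{\rho}{\mu\Delta^{(s^*)}}\Big).$$
Hence either $\Delta^{(s^*)}\le2c_5\rho/(\mu T_H)$ or $\Delta^{(s^*)}\le4\Delta_0\,2^{-T_H/(2c_5\kappa)}$. Each case yields (4). ∎

## B Proof of Theorem 2

### B.1 Additional Notations for Proof

The symbols $R$ and $h$ are redefined in this section. Fix $R>0$, a dimension $d$ and $r_0\in(0,1)$ such that $r_0d$ is an integer and
$$d\ge9\kappa\ell^2/\nu_0^2,\qquad\text{where }\nu_0=r_0(1-r_0).\tag{17}$$
Let $U$ be a uniformly random subset of $\{1,\dots,d\}$ of size $(1-r_0)d$, and let
$$\mathbf z=\frac{\mathbf 1_U-(1-r_0)\mathbf 1}{\sqrt{\nu_0d}}.$$
Then $\|\mathbf z\|=1$ and $\|\mathbf z\|_\infty\le1/\sqrt{\nu_0d}$.

Set $h=R/\sqrt\kappa$, $\gamma=R/\sqrt{\nu_0d}$ and $G=\mu R/20$. Let $\mathcal K_0$ be the ball of radius $h$ around the origin, and let $\mathcal K_z$ be the convex hull of $\mathcal K_0$ and $R\mathbf z$. Write $\varphi_0=\frac12\mathrm{dist}(\cdot,\mathcal K_0)^2$ and $\varphi_z=\frac12\mathrm{dist}(\cdot,\mathcal K_z)^2$. With $\mathbf s(\mathbf w)=(\gamma\sin(w_j/\gamma))_{j\le d}$, define
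$$F^z(\mathbf w)=\mu\|\mathbf w\|^2+\tfrac L4\varphi_z(\mathbf w)-G\,e^{-\varphi_z(\mathbf w)/h^2}\langle\mathbf z,\mathbf s(\mathbf w)\rangle,$$
$$F^0(\mathbf w)=\mu\|\mathbf w\|^2+\tfrac L4\varphi_0(\mathbf w),\qquad\boldsymbol\Phi(\mathbf w)=e^{-\varphi_0(\mathbf w)/h^2}\,\mathbf s(\mathbf w).$$
Neither $F^0$ nor $\boldsymbol\Phi$ depends on $U$.

With $t=(\|\mathbf w\|-h)_+/h$, we have $\|\mathbf s(\mathbf w)\|\le\|\mathbf w\|\le h(1+t)$. Therefore
$$\|\boldsymbol\Phi(\mathbf w)\|\le\min\{2h,\|\mathbf w\|\},\qquad\|\boldsymbol\Phi(\mathbf w)\|_\infty\le\gamma,\qquad\|\nabla\boldsymbol\Phi(\mathbf w)\|_{op}\le(1+t+t^2)e^{-t^2/2}\le3.\tag{18}$$

### B.2 Key Lemmas and Proofs

**Lemma 4** *$F^z$ satisfies Assumption 1, and $\min F^z\le-\mu R^2/2500$.*

*Proof of Lemma 4.* The function $\varphi_z$ is convex with a 1-Lipschitz gradient. Hence $\nabla F^z$ is locally Lipschitz, and it suffices to bound the Hessian of $F^z$ almost everywhere.

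Differentiating $\|\nabla\varphi_z\|^2=2\varphi_z$ gives $\nabla^2\varphi_z\nabla\varphi_z=\nabla\varphi_z$. For a unit vector $\mathbf u$, put $\theta=(\mathbf u^\top\nabla^2\varphi_z\mathbf u)^{1/2}\in[0,1]$ and $t=\mathrm{dist}(\mathbf w,\mathcal K_z)/h$. Cauchy–Schwarz for the form $\nabla^2\varphi_z$ gives $|\langle\nabla\varphi_z,\mathbf u\rangle|\le ht\theta$.

Let $\chi=e^{-\varphi_z/h^2}=e^{-t^2/2}$ and $\psi=\langle\mathbf z,\mathbf s\rangle$. Then
$$|\partial_{\mathbf u}\chi|\le\chi t\theta/h,\qquad|\partial^2_{\mathbf u}\chi|\le\chi(1+t^2)\theta^2/h^2,$$
$$|\psi|\le\|\mathbf w\|\le R(1+t),\qquad|\partial_{\mathbf u}\psi|\le1,\qquad|\partial_{\mathbf u}^2\psi|\le\|\mathbf z\|_\infty/\gamma\le1/R.$$
Since $\chi t\le1$ and $\chi(1+t)(1+t^2)\le4$,
$$G\,|\partial_{\mathbf u}^2(\chi\psi)|\le\frac GR\big(4\kappa\theta^2+2\sqrt\kappa\,\theta+1\big)\le\frac{\mu}{20}(5\kappa\theta^2+2)=\frac L4\theta^2+\frac\mu{10}.$$
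Thus $1.9\mu\le\partial_{\mathbf u}^2F^z\le2.1\mu+L/2\le L$, where the last step uses $\kappa\ge5$.

At $\mathbf w=R\mathbf z/50$ we have $\varphi_z=0$ and $|w_j|\le\gamma$, so $\psi\ge0.8R/50$. Hence $F^z(\mathbf w)\le\mu R^2(1/2500-2/2500)$. ∎

**Lemma 5** *For every fixed $\mathbf w$, with probability at least $1-4e^{-\ell}$ all of the following hold:*

*(i) $F^z=F^0-G\langle\mathbf z,\boldsymbol\Phi\rangle$ in a neighborhood of $\mathbf w$;*

*(ii) $|F^z(\mathbf w)-F^0(\mathbf w)|\le\frac14\mu R^2\sqrt{\ell/(\kappa d)}$;*

*(iii) $F^z(\mathbf w)-\min F^z\ge\mu R^2/3000$.*

*Proof of Lemma 5.* Bernstein's inequality states that a sum of independent centered variables, bounded by $B$ and with total variance at most $V$, has absolute value at most $\sqrt{2V\ell}+\frac23B\ell$ with probability at least $1-2e^{-\ell}$. It also holds for sampling without replacement, since the moment generating function is then no larger than with replacement [22, Theorem 4].

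Fix $\mathbf u\in\mathbb R^d$. Up to sign, $\sqrt{\nu_0d}\,\langle\mathbf z,\mathbf u\rangle$ is the sum of the centered coordinates of $\mathbf u$ over the smaller of $U$ and its complement. That set has size at most $2\nu_0d$. We may therefore take $V=2\nu_0\|\mathbf u\|^2$ and $B=2\|\mathbf u\|_\infty$. With probability at least $1-2e^{-\ell}$,
$$|\langle\mathbf z,\mathbf u\rangle|\le2\sqrt{\frac\ell d}\,\|\mathbf u\|+\frac{2\ell\|\mathbf u\|_\infty}{\sqrt{\nu_0d}}\le\frac{3\ell\|\mathbf u\|}{\sqrt{\nu_0d}}\le\frac{\|\mathbf u\|}{2\sqrt\kappa},\tag{19}$$
where we used $\ell\ge1$, $\nu_0\le1/4$ and (17). Assume that (19) holds for both $\mathbf u=\mathbf w$ and $\mathbf u=\boldsymbol\Phi(\mathbf w)$.

(i) Suppose $\mathbf x\ne0$ and $\langle\mathbf z,\mathbf x\rangle\le\|\mathbf x\|/\sqrt\kappa$. The support function of $\mathcal K_z$ in the direction $\mathbf x/\|\mathbf x\|$ then equals $h$, so $\mathrm{dist}(\mathbf x,\mathcal K_z)\ge\|\mathbf x\|-h$. As $\mathcal K_0\subset\mathcal K_z$, it follows that $\varphi_z(\mathbf x)=\varphi_0(\mathbf x)$. By (19), this covers a neighborhood of $\mathbf w$ if $\mathbf w\ne0$. Near the origin, both functions vanish.

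(ii) By (17)–(19),
$$|\langle\mathbf z,\boldsymbol\Phi(\mathbf w)\rangle|\le4h\sqrt{\ell/d}+\frac{2\ell R}{\nu_0d}\le5h\sqrt{\ell/d}.$$
Multiply by $G$ and use (i).

(iii) By (i), (18) and (19),
$$F^z(\mathbf w)\ge\mu\|\mathbf w\|^2-\frac{G\|\mathbf w\|}{2\sqrt\kappa}\ge-\frac{\mu R^2}{6400\kappa}\ge-\frac{\mu R^2}{32000}.$$
The claim now follows from Lemma 4. ∎

### B.3 Proof of Theorem 2

*A coupling argument.* Both constructions below have $F=F^z$ and satisfy
$$\mu R^2\le4\epsilon\sqrt{\kappa d/\ell}.\tag{20}$$
Let $F_{pub}(\mathbf w)$ be the point of $[F^z(\mathbf w)-\epsilon,F^z(\mathbf w)+\epsilon]$ nearest to $F^0(\mathbf w)$. Assumption 3 then holds.

Each device has a reference loss $F_k^0$ that does not depend on $U$. Adversaries follow the protocol using $F_k^0$. For benign devices, $F_k=F_k^0$ wherever the identity in Lemma 5(i) holds.

Consider a reference run in which the public loss is $F^0$ and every device uses $F_k^0$. Its queries and its output are independent of $U$. With probability at least $1-4(Q+1)e^{-\ell}=1/2$, the conclusions of Lemma 5 hold at all these points.

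On that event, (i), (ii) and (20) show by induction that the real run with the same random seed receives the same answers. It therefore has the same output. By (iii), averaging over $U$ yields a fixed instance with
$$\mathbb Ef(\hat{\mathbf w})\ge\mu R^2/6000.\tag{21}$$
A device can be split into identical copies that share its weight. It thus suffices to construct instances with at most $N$ devices.

*The term $Z/\sqrt\ell$.* Let
$$d^*=\Big(\frac{\omega\rho\sqrt\ell}{\mu\epsilon\sqrt\kappa}\Big)^{2/3},\qquad d=\min\{N,\lceil d^*\rceil\},\qquad r_0=\frac{\lfloor rd\rfloor}d,\qquad\omega_0=\frac{r_0}{1-r_0}.$$
By (5), both $d^*$ and $d$ are at least $36\kappa\ell^2/\nu^2$. In particular, $r-\nu/2\le r_0\le r$. This gives $\nu_0\ge\nu/2$ and $\omega_0\ge\omega/3$, so (17) holds. Choose $R$ by
$$\mu R^2=4\min\Big\{\epsilon\sqrt{\frac{\kappa d}\ell},\ \frac{\omega\rho}{\mu d}\Big\},$$
which ensures (20).

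Take $d$ devices of equal weight, with benign set $H=U$. Let $\zeta=G\sqrt{d/\omega_0}$ and $\mathbf a_k=\zeta(\mathbf e_k-\mathbf 1/d)$, where $\mathbf e_k$ is the $k$-th coordinate vector. The average of $\mathbf a_k$ over $H$ is $G\mathbf z$. For $k\in H$, we also have $\|\mathbf a_k-G\mathbf z\|=\zeta\|\mathbf e_k-\mathbf 1_H/|H|\|\le\zeta$. Set
$$F_k^0=F^0-\langle\mathbf a_k,\boldsymbol\Phi\rangle,\qquad F_k=\begin{cases}F^z-\langle\mathbf a_k-G\mathbf z,\boldsymbol\Phi\rangle,&k\in H,\\F^z,&k\notin H.\end{cases}$$
The average of the $F_k$, over $H$ or over all devices, is $F^z$. Hence $b_H=0$. By (18),
$$\|\nabla F_k-\nabla F\|^2\le9\zeta^2=\frac{9\mu^2R^2d}{400\,\omega_0}\le\rho.$$
The identity in Lemma 5(i) gives $F_k=F_k^0$ for $k\in H$, so (21) applies.

Let $Z_0=(\omega\kappa\rho\epsilon^2/\mu)^{1/3}$. At $d=d^*$, both terms in the minimum defining $R$ equal $Z_0\ell^{-1/3}$. Since $\min\{N,d^*\}\le d\le2d^*$,
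$$\mu R^2\ge2\ell^{-1/2}\min\{Z_0,\epsilon\sqrt{\kappa N}\}.$$
Finally, (5) and $\nu^2\omega\le1$ give $\epsilon\sqrt\kappa\le Z_0$ and $\epsilon\kappa\sqrt\omega\le Z_0$. Thus $Z\le3\min\{Z_0,\epsilon\sqrt{\kappa N}\}$, and the expected error is at least $Z/(9000\sqrt\ell)$.

*The term $b^2/\mu$.* Assume $b>0$, and choose $R$ so that $G=b/3$. Let $r_0=1/2$, and take $d$ even and large enough for (17) and (20). Use one benign device of weight $1-r$ and one adversary of weight $r$, with
$$F_1=F^z+G\langle\mathbf z,\boldsymbol\Phi\rangle,\qquad F_2=F^z-\frac G\omega\langle\mathbf z,\boldsymbol\Phi\rangle,\qquad F_1^0=F_2^0=F^0.$$
Their weighted average is $F^z$. By (18), the set $H=\{1\}$ has $b_H\le b$, and both local gradients are within $b\max\{1,1/\omega\}\le\sqrt\rho$ of $\nabla F$. The identity in Lemma 5(i) gives $F_1=F_1^0$. Hence (21) yields expected error at least $b^2/(135\mu)$.

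Taking the worse of the two instances proves Theorem 2. ∎
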